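\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\unif}{\mathrm{Unif}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{\textit{#1}}}

\begin{document}
\title{Achieving Secrecy Capacity of the Discrete Memoryless Wiretap Channel
with Polar Codes: A~Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gulcu and Barg showed that polar codes attain the secrecy capacity of a general
discrete memoryless wiretap channel under strong secrecy. We give a short proof
of this result, using a simpler polar code. The proof is a single induction: a
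secure code is extended by a group of polar blocks, whose syndromes are sent as
part of the message of the code being extended. Its only nonelementary ingredient
is source polarization. For all finite alphabets, the codes need no shared seed,
their maximal error probability vanishes, and their leakage vanishes for every
message distribution. Once the polar index sets are known, encoding and decoding
at length $n$ take $O(n\log n)$ arithmetic operations. The same induction attains
the capacity region of the broadcast channel with confidential messages, when the
messages are independent and the private message is uniform.
\end{abstract}

\begin{IEEEkeywords}
Polar codes, strong secrecy, source polarization, syndrome decoding.
\end{IEEEkeywords}

\section{Introduction}

In Wyner's wiretap channel \cite{wyner}, every symbol $X$ sent by the transmitter
produces two outputs. Receiver~1 obtains $Y$ through a channel $W_1$, and
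Receiver~2 obtains $Z$ through a channel $W_2$. The first receiver should learn
the message and the second should learn nothing about it. Throughout this paper
the channels are memoryless and all alphabets are finite.

A code of length $n$ for $k$-bit messages consists of a randomized encoder, which
maps a message $M\in\{0,1\}^k$ to an input $X^n$, and a decoder, which estimates
$M$ from $Y^n$.

\begin{definition}
A sequence of codes \emph{achieves the rate $R$} if $k/n\to R$, the error
probability maximized over the messages tends to zero, and
\begin{equation}\label{eq:strong}
I(M;Z^n)\to0 .
\end{equation}
The \emph{secrecy capacity} $C_s$ is the supremum of such rates for uniform $M$.
\end{definition}

Condition \eqref{eq:strong} is known as strong secrecy. Weak secrecy asks only
that $I(M;Z^n)=o(n)$.

\begin{theorem}[\cite{ck}, {\cite[Ch.~17]{ckbook}}]\label{thm:ck}
We have
\begin{equation}\label{eq:cs}
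C_s=\max\,[I(V;Y)-I(V;Z)],
\end{equation}
where $V\to X\to(Y,Z)$ ranges over Markov chains of finite random variables (RVs)
with $P_{Y|X}=W_1$ and $P_{Z|X}=W_2$.
\end{theorem}

We use this theorem only to know that the rate \eqref{eq:cs} cannot be exceeded.

Polar codes \cite{arikan} were first applied to symmetric degraded wiretap
channels; see Mahdavifar and Vardy \cite{mv} and, for strong secrecy with a noisy
main channel, \c{S}a\c{s}o\u{g}lu and Vardy \cite{sv}. For general channels, Gulcu
and Barg \cite[Theorem~2]{gb} attained $C_s$ with strong secrecy, complexity
$O(n\log n)$, and a shared secret seed of vanishing rate. Chou and Bloch \cite{cb}
obtained this independently, and Wei and Ulukus \cite{wu} treated weak secrecy. An
earlier scheme of Renes, Renner, and Sutter \cite{rrs} has no seed but uses two
nested layers of polarization. Another line of work combines error correction with
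universal hashing \cite{bt,hm,chou}. In particular, Chou \cite{chou} handles
general channels and uniform messages without a seed, by first generating a key
through hashing.

Our aim is a simple proof of the result of \cite{gb}. We obtain it by changing the
code, so we do not reanalyze the particular encoder of that paper. The argument,
given in Sec.~\ref{sec:wt}, needs no partition of the coordinates, no selection of
maps by averaging, no hashing, and no chain of mutual information inequalities. It
also gives more than is stated in \cite{gb}: no seed is shared, and
\eqref{eq:strong} holds for every distribution of $M$. Without a seed we use about
$N^4$ polar blocks of length $N$. If a seed is allowed, $N^\alpha$ blocks suffice
for any $\alpha>0$, as in \cite{gb}. In Sec.~\ref{sec:bcc} we recover the second
result of \cite{gb}, on broadcast channels with confidential messages.

The ingredients come from earlier work. Sending the syndrome of one block inside a
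later block is the bootstrap scheme of B\"ocherer and Mathar \cite{bm}; see also
\cite[Sec.~V]{mhu}. Its closest relative for secrecy is the chaining of \cite{cb}.
Our two index sets were used for key generation in \cite{cba}, and blocks are
sampled as in Honda and Yamamoto \cite{hy}. The reuse of one random string in many
blocks appears in \cite{bt,cb,chou}. What we add is the induction that joins these
ideas (Lemma~\ref{lem:ext}) and a one-bit code that starts it
(Lemma~\ref{lem:bit}).

\section{Preliminaries on Source Polarization}\label{sec:prelim}

We write $\|P-Q\|$ for total variation distance, i.e., half the $\ell_1$ distance,
and say that $P$ is \emph{within $\epsilon$} of $Q$ if $\|P-Q\|\le\epsilon$. This
distance is convex, is subadditive over products, and does not increase when both
laws pass through the same channel. For joint laws with a common first marginal,
it equals the average distance between the conditional laws. Logarithms are
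binary, and $H_b$ is the binary entropy function. In complexity estimates an
arithmetic operation or a toss of a biased coin has unit cost, and the index sets
are computed in advance.

\subsection{The Polarized Sets}

Let $N$ be a power of two and let $G_N$ be Ar\i kan's transform \cite{arikan}, the
$(\log N)$-th Kronecker power of
$\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ with its rows in
bit-reversed order. It is its own inverse over $\mathbb F_2$. The following is the
standard source polarization theorem \cite{source,at,hy}; for this form of it, see
\cite[Lemma~1]{cba} and the comment after that lemma.

\begin{theorem}\label{thm:pol}
Let $(V^N,S^N)$ consist of $N$ independent copies of a pair of finite RVs $(V,S)$
with $V$ binary. Let $T=V^NG_N$ and $0<\beta'<1/2$. As $N\to\infty$, the entropy
$H(T_i|T^{i-1},S^N)$ is at least $1-2^{-N^{\beta'}}$ for a fraction $H(V|S)+o(1)$
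of the indices $i$, and at most $2^{-N^{\beta'}}$ for a fraction $1-H(V|S)+o(1)$.
\end{theorem}

A larger alphabet is handled one bit at a time \cite{sta}. Regard $V$ as an
element of $\{0,1\}^r$, apply $G_N$ to each of the $r$ bit planes of $V^N$, and
concatenate the results. We call the vector $T=(T_1,\dots,T_{rN})$ the
\emph{transform} of $V^N$, and write $T[\cJ]$ for its restriction to a set $\cJ$.
The letter $P$ always refers to the law obtained from independent copies. The
transform, its inverse, and the successive evaluation of all the probabilities
$P(T_i=0|T^{i-1},S^N)$ take $O(N\log N)$ operations \cite{arikan,source}.
Probabilities conditioned on null events may be defined arbitrarily.

The best guess of $T_i$ from $(T^{i-1},S^N)$ is wrong with probability
\begin{equation}\label{eq:e}
e_i(S)=\tfrac12-\E\,\bigl|P(T_i=0|T^{i-1},S^N)-\tfrac12\bigr| .
\end{equation}
Fix $0<\beta<1/2$, put $\delta=2^{-N^\beta}$ and $\eta=rN\delta$, and define
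\begin{align*}
\cH_{V|S}&=\{i: e_i(S)\ge\tfrac12-\delta\},\\
\cL_{V|S}&=\{i: e_i(S)\le\delta\}.
\end{align*}
A constant $S$ is omitted from the notation. More side information cannot make the
best guess worse, so $\cH_{V|S,S'}\subseteq\cH_{V|S}$. Moreover,
\begin{equation}\label{eq:sizes}
\lim_{N\to\infty}\frac{|\cH_{V|S}|}{N}
=\lim_{N\to\infty}\frac{|\cL^c_{V|S}|}{N}=H(V|S).
\end{equation}
To see this, apply Theorem~\ref{thm:pol} with $\beta'>\beta$ to each plane, adding
the earlier planes to the side information. The standard bounds
\[
2e_i\le H(T_i|T^{i-1},S^N)\le H_b(e_i)\le1-(\tfrac12-e_i)^2
\]
place the two kinds of indices in the disjoint sets $\cH_{V|S}$ and $\cL_{V|S}$
for large $N$. The conditional entropies of the planes add up to $H(V|S)$.

\subsection{Decoding and Sampling}

We call $T[\cL^c_{V|S}]$ the \emph{syndrome}. Given the syndrome and $S^N$, the
successive cancellation (SC) decoder fills in the other bits in order, each by its
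best guess.

To \emph{load a word $w$ into $\cJ$ given $S^N$}, set $T[\cJ]=w$ and draw the other
bits in order from $P(T_i=\cdot\,|T^{i-1},S^N)$. The next two facts are well known
\cite{source,ku,hy}.

\begin{lemma}\label{lem:basic}
(a) Under $P$, the SC decoder fails with probability at most $\eta$.

(b) Let $\cJ\subseteq\cH_{V|S}$. Draw $S^N$ from $P$, and load an independent
uniform word into $\cJ$ given $S^N$. Then the law of $(T,S^N)$ is within $\eta$ of
$P$. In particular,
\begin{equation}\label{eq:hidden}
\|P_{T[\cJ],S^N}-\unif\times P_{S^N}\|\le\eta .
\end{equation}
\end{lemma}

\begin{proof}
(a) The first wrong guess is made from a correct prefix, so it occurs at a given
$i\in\cL_{V|S}$ with probability at most $e_i(S)\le\delta$.

(b) Generate the loaded vector and a vector with law $P$ bit by bit from the same
$S^N$, coupling the next bits optimally as long as the prefixes agree. The first
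disagreement can occur only at an index $i\in\cJ$. By \eqref{eq:e}, it occurs there
with probability at most $\frac12-e_i(S)\le\delta$. Sum over $i$, and take
marginals to get \eqref{eq:hidden}.
\end{proof}

\section{The Role of Chaining in Earlier Proofs}\label{sec:prior}

Suppose that $C_s>0$, since otherwise there is nothing to construct, and fix RVs
that attain the maximum in \eqref{eq:cs}. Put
\begin{equation}\label{eq:HA}
\cH=\cH_{V|Z},\quad \cA=\cL^c_{V|Y},\quad h=|\cH|,\quad a=|\cA| .
\end{equation}
The bits $T[\cH]$ are hidden from Receiver~2, and the bits $T[\cA]$ are needed by
Receiver~1. By \eqref{eq:sizes},
\begin{equation}\label{eq:gain}
(h-a)/N\to H(V|Z)-H(V|Y)=C_s .
\end{equation}
If $\cA$ were a subset of $\cH$, we could make $T[\cA]$ public and put the message
in $\cH\setminus\cA$. In general it is not, and disclosing a bit outside $\cH$ may
expose earlier bits inside $\cH$.

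Gulcu and Barg \cite{gb} therefore divide the coordinates into five classes,
according to membership in $\cH_V$, $\cH$, and $\cA$. One class is copied from
hidden bits of the preceding block, starting from the seed. Two others are filled
by shared maps whose existence follows by averaging. Secrecy is derived from an
entropy estimate for one block, an induction for the copied bits, and another
induction for the message. Chou and Bloch \cite{cb} split the syndrome into a
nearly uniform part, which is passed to the next block, and a remainder, which is
encrypted with the seed.

These divisions ensure that the bits placed in a block are nearly uniform, as
Lemma~\ref{lem:basic}(b) requires. They become unnecessary for a code that is
reliable and secure for \emph{every} message. Such a code can carry a whole
syndrome, whatever its distribution and however it depends on what Receiver~2 has
already seen. We take this property as the induction hypothesis, and preserve it
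with a random mask.

\section{Polar Coding for the Wiretap Channel}\label{sec:wt}

We keep the notation \eqref{eq:HA}.

\begin{definition}\label{def:code}
A code of length $n$ for $k$-bit messages is a \emph{$(k,n,\epsilon)$-code} if
there is a distribution $\pi$ such that, for every message, the error probability
is at most $\epsilon$ and the law of $Z^n$ is within $\epsilon$ of $\pi$.
\end{definition}

If codes are used one after another with independent randomness, all three
parameters add.

To send a \emph{block carrying $w\in\{0,1\}^h$}, load $w$ into $\cH$ with no side
information, invert the transform to get $V^N$, and pass each symbol through
$P_{X|V}$ to get the channel input. Let $Q_w$ be the resulting law of $Z^N$.

Suppose that a block carries a uniform word $K$. Since $\cH\subseteq\cH_V$,
Lemma~\ref{lem:basic}(b) shows that the law of $T$, and hence of $(T,Y^N,Z^N)$, is
within $\eta$ of $P$. Combining this with Lemma~\ref{lem:basic}(a) for $S=Y$ and
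with \eqref{eq:hidden} for $S=Z$, we get
\begin{gather}
\Pr\{\text{SC decoding from }(T[\cA],Y^N)\text{ fails}\}\le2\eta,\label{eq:rel}\\
\E\|Q_K-P_{Z^N}\|\le2\eta .\label{eq:sec}
\end{gather}
Here we used that the left side of \eqref{eq:sec} is the distance between the law
of $(K,Z^N)$ and $\unif\times P_{Z^N}$.

Now fix $t\ge1$ and put $\ell=h+ta$. Given a $(k,n,\epsilon)$-code with $k\ge\ell$,
called the old code, we extend it as follows.

\head{Encoding:} The message is $(w_1,\dots,w_t,w')$, where each $w_j$ has $h$ bits
and $w'$ has $k-\ell$ bits. Draw one uniform mask $D\in\{0,1\}^h$. For
$j=1,\dots,t$ send a block carrying $w_j\oplus D$, and denote its transform by
$T(j)$. Form the $\ell$-bit string
\[
F=\bigl(D,\;T(1)[\cA],\dots,T(t)[\cA]\bigr),
\]
and send $(F,w')$ with the old code. The blocks and the old encoder all use fresh
randomness.

\head{Decoding:} Decode the old code to find $(F,w')$. Using the syndromes in $F$,
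recover each $T(j)$ by SC decoding, and output $w_j=T(j)[\cH]\oplus D$.

\begin{lemma}\label{lem:ext}
The extended code is a
\[
(k+th-\ell,\;n+tN,\;\epsilon+2t\eta)\text{-code}.
\]
\end{lemma}

\begin{proof}
Fix the message. Each word $w_j\oplus D$ is uniform, so \eqref{eq:rel} and
\eqref{eq:sec} apply to each block.

\emph{Reliability:} The old decoder fails with probability at most $\epsilon$ for
every value of $F$. Each of the $t$ SC decoders, when given the true syndrome,
fails with probability at most $2\eta$. If none of these events occurs, the output
is correct.

\emph{Security:} Receiver~2 observes the outputs $\mathbf Z$ of the $t$ blocks and
the output $Z'$ of the old code. Conditioned on $(F,\mathbf Z)$, the old code is
run on a fixed message, so the law of $Z'$ is within $\epsilon$ of $\pi$. Thus the
law of $(\mathbf Z,Z')$ is within $\epsilon$ of $\mu\times\pi$, where $\mu$ is the
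law of $\mathbf Z$. The blocks are independent given $D$, so
\[
\|\mu-P_{Z^{tN}}\|\le\sum_{j=1}^t\E\|Q_{w_j\oplus D}-P_{Z^N}\|\le2t\eta .
\]
Hence the law of $(\mathbf Z,Z')$ is within $\epsilon+2t\eta$ of
$P_{Z^{tN}}\times\pi$, which does not depend on the message.
\end{proof}

Each extension gains $t(h-a)-h$ message bits for $tN$ channel uses. By
\eqref{eq:gain}, this is the desired rate when $t$ is large. It remains to find a
code to start from, and its rate may be very poor. We use key agreement by public
discussion \cite{maurer} with a key of one bit.

\begin{lemma}\label{lem:bit}
If $I(V;Y)>I(V;Z)$, then for large $N$ there is a $(1,O(N^2),2\delta)$-code of
complexity $O(N^2)$.
\end{lemma}

\begin{proof}
For large $N$ we have $h>a$, so there is an index $i\in\cH\setminus\cA$. As
$I(V;Y)>0$, there are inputs $x_0,x_1$ with $W_1(\cdot|x_0)\ne W_1(\cdot|x_1)$. To
send a bit $b$, draw $(V^N,X^N)$ from $P$ and transmit $X^N$. Then transmit the $i$
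bits $(T^{i-1},T_i\oplus b)$, each as $N$ repetitions of $x_0$ or $x_1$.

Receiver~1 decodes the repetitions by maximum likelihood. The total error
probability is at most $rN\zeta^N\le\delta$ for large $N$, where
$\zeta=\sum_y\sqrt{W_1(y|x_0)W_1(y|x_1)}<1$. It then guesses $T_i$, and so $b$,
with error probability $e_i(Y)\le\delta$.

By \eqref{eq:e}, the law of $(Z^N,T^{i-1},T_i\oplus b)$ is within
$\frac12-e_i(Z)\le\delta$ of $P_{Z^N,T^{i-1}}\times\unif$ for both values of $b$.
The observation of Receiver~2 is obtained from this triple through a fixed channel.
\end{proof}

The complete code is defined as follows. Take $t=N$, start with $\ell$ uses of the
one-bit code, and extend $m=N^3$ times.

\begin{theorem}\label{thm:main}
Consider a memoryless wiretap channel with finite alphabets and $C_s>0$, and let
$0<\beta<1/2$. As $N\to\infty$, the length $n$ of this code is $N^5+O(N^4)$ and its
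rate tends to $C_s$. Its maximal error probability is $O(n2^{-N^\beta})$, and
\[
I(M;Z^n)=O(n^22^{-N^\beta})\to0
\]
uniformly over all distributions of $M$. Encoding and decoding take $O(n\log n)$
operations and use no shared randomness.
\end{theorem}

\begin{proof}
We have $\ell=O(N^2)$, so the initial code is an $(\ell,O(N^4),2\ell\delta)$-code.
By \eqref{eq:gain}, $th\ge\ell$ for large $N$, so the condition $k\ge\ell$ persists
under extension. Lemma~\ref{lem:ext} gives a $(k,n,\epsilon)$-code with
\begin{align*}
k&=\ell+m\bigl(t(h-a)-h\bigr),\\
n&=mtN+O(N^4),\\
\epsilon&=2\ell\delta+2mt\eta=O(n\delta).
\end{align*}
Thus $k/n\to C_s$. An extension replaces the first $th$ message bits by $F$ and
leaves the others in place, so it costs $O(tN\log N)$ operations at either end.
This gives the complexity bound.

It remains to make the usual passage from total variation to mutual information.
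Let $\tau_z$ be the distance between the law of $M$ and its conditional law given
$Z^n=z$. The average of $\tau_z$ is the distance between the law of $(M,Z^n)$ and
the product of its marginals, which is at most $2\epsilon$ by
Definition~\ref{def:code}. Fano's inequality, applied to an optimal coupling, gives
$H(M)-H(M|Z^n=z)\le k\tau_z+H_b(\tau_z)$. Averaging over $z$ and using concavity,
we obtain for $\epsilon\le1/4$
\begin{equation}\label{eq:leak}
I(M;Z^n)\le2\epsilon k+H_b(2\epsilon),
\end{equation}
which is $O(n^2\delta)$.
\end{proof}

\begin{remark}
The proof works for any $m$ between $N^3$ and $64N^3$. Padding with fewer than
$N^2$ fixed symbols then gives capacity-achieving codes of every large length.
\end{remark}

\begin{remark}\label{rem:seed}
The large value of $m$ serves only to absorb the length of the initial code. If a
secret seed is allowed, as in \cite{gb}, Lemma~\ref{lem:bit} is not needed. Add
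$\ell$ seed bits to an $\ell$-bit message, and send the sum, which is uniform, by an
ordinary polar code of small fixed rate on the inputs $x_0,x_1$. Take its frozen
bits from the seed as well. The length is $O(\ell)$, the error probability is at
most $\delta$ for large $N$ \cite{arikan,at}, and the law of the output does not
depend on the message. The seed is used only in this initial code, so the proof of
Lemma~\ref{lem:ext} is unchanged. Now $n=mtN+O(tN)$, and we may take
$t=m=\lceil N^{\alpha/2}\rceil$ for any $\alpha>0$. The rate, error, leakage, and
complexity statements of Theorem~\ref{thm:main} then hold with about $N^\alpha$
blocks and a seed of rate $O(1/m)$.
\end{remark}

\section{Polar Coding for the Broadcast Channel with Confidential
Messages}\label{sec:bcc}

\subsection{The Model}

There are now three messages. The common message, of rate $R_0$, is decoded by both
receivers. The private message, of rate $R_1$, and the secret message $M_s$, of
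rate $R_s$, are decoded by Receiver~1. We require the error probability, maximized
over message triples, to vanish. We also require $I(M_s;Z^n)\to0$ when the three
messages are independent and the private one is uniform.

For a Markov chain $U\to V\to X\to(Y,Z)$ of finite RVs with the given channels, put
\begin{align*}
R_0^*&=\min\{I(U;Y),I(U;Z)\},\qquad R_1^*=I(V;Z|U),\\
R_s^*&=I(V;Y|U)-I(V;Z|U).
\end{align*}
The capacity region \cite{ck}, \cite[Ch.~17]{ckbook} is the set of nonnegative
triples that satisfy, for some such chain,
\begin{equation}\label{eq:region}
\begin{gathered}
R_0\le R_0^*,\qquad R_s\le R_s^*,\\
R_0+R_1+R_s\le R_0^*+R_1^*+R_s^* .
\end{gathered}
\end{equation}

\begin{definition}\label{def:bcc}
A \emph{$(k_0,k_1,k_s,n,\epsilon)$-code} has length $n$ and common, private, and
secret messages of $k_0$, $k_1$, and $k_s$ bits. For every triple, the probability
that some receiver errs is at most $\epsilon$. For every common message $c$ and
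every secret message, with the private message uniform, the law of $Z^n$ is within
$\epsilon$ of a distribution $\pi_c$ that depends only on $c$.
\end{definition}

\subsection{Polar Coding for the Capacity Region}

Fix a chain with $U,V\in\{0,1\}^r$, and let $B$ and $T$ be the transforms of $U^N$
and $V^N$. In this section put $\cH=\cH_{V|U,Z}\subseteq\cH_{V|U}$ and
$\cA=\cL^c_{V|U,Y}$, with sizes $h$ and $a$. Further, let
\begin{gather*}
h_0=|\cH_U|,\qquad h_1=|\cH_{V|U}|-h,\\
a_0=\max\{|\cL^c_{U|Y}|,|\cL^c_{U|Z}|\}.
\end{gather*}
By \eqref{eq:sizes},
\begin{equation}\label{eq:gain3}
\tfrac1N(h_0-a_0,\;h_1,\;h-a)\to(R_0^*,R_1^*,R_s^*).
\end{equation}
Put $\ell_0=h_0+(t+1)a_0$ and $\ell=h+h_1+ta$. We extend an old
$(k_0,k_1,k_s,n,\epsilon)$-code with $k_0\ge\ell_0$ and $k_s\ge\ell$ by $t$ blocks.

\subsubsection{The common-message encoding}
The common message is $(c_1,\dots,c_t,c')$, with $h_0$ bits in each $c_j$. Draw a
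uniform mask $D_0$. Load $c_j\oplus D_0$ into $\cH_U$ to obtain $B(j)$, and hence
$U^N(j)$. Let $\sigma_j=B(j)[\cL^c_{U|Y}]$ and $\rho_j=B(j)[\cL^c_{U|Z}]$, both
padded with zeros to length $a_0$. Following Ye and Barg \cite{yb}, we combine these
syndromes in pairs, and form
\[
F_0=(D_0,\ \sigma_1,\ \rho_1\oplus\sigma_2,\ \dots,\
\rho_{t-1}\oplus\sigma_t,\ \rho_t).
\]

\subsubsection{The private- and secret-message encoding}
These messages are $(p_1,\dots,p_t,p')$ and $(s_1,\dots,s_t,s')$, with $h_1$ bits in
each $p_j$ and $h$ bits in each $s_j$. Draw an independent uniform mask $D$. Obtain
$T(j)$ by loading $(s_j,p_j)\oplus D$ into $\cH_{V|U}$ given $U^N(j)$, with the
masked $s_j$ in the positions $\cH$. Send the block through $P_{X|V}$ as before, and
let $F=(D,T(1)[\cA],\dots,T(t)[\cA])$. Finally, use the old code to send the common
message $(F_0,c')$, the private message $p'$, and the secret message $(F,s')$.

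\subsubsection{Decoding}
Both receivers first decode the old code. Receiver~1 uses $\sigma_1$ to decode
$B(1)$, computes $\rho_1$, obtains $\sigma_2$ from $F_0$, and continues in this way.
Receiver~2 starts from $\rho_t$ and works in the opposite direction. Receiver~1 then
decodes each $T(j)$ from its syndrome, $U^N(j)$, and $Y^N(j)$. Removing the masks
gives the messages.

\subsubsection{Achievability of the rate region}

\begin{lemma}\label{lem:ext3}
The extended code has parameters
\[
(k_0+th_0-\ell_0,\ k_1+th_1,\ k_s+th-\ell,\ n+tN,\ \epsilon+5t\eta).
\]
\end{lemma}

\begin{proof}
\emph{Reliability:} Fix the three messages. The two words loaded in any one block
are uniform and independent. Two applications of Lemma~\ref{lem:basic}(b) show that
the law of $(U^N,T,Y^N,Z^N)$ in this block is within $2\eta$ of $P$. Three SC
decoders act on the block. With correct inputs, the probability that at least one
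fails is at most $3\eta+2\eta$. Add these bounds and the error probability of the
old code.

\emph{Security:} Let $Q_{u,w}$ be the law of $Z^N$ when $\cH_{V|U}$ is loaded given
$U^N=u$, with $w$ in $\cH$ and uniform bits in the other positions. Put
\[
\Delta(u,w)=\|Q_{u,w}-P_{Z^N|U^N=u}\| .
\]
If $U^N$ has law $P$ and $K$ is uniform and independent of it, then
$\E\Delta(U^N,K)\le2\eta$. This follows as \eqref{eq:sec} did, from
Lemma~\ref{lem:basic}(b) with $S=U$ and \eqref{eq:hidden} with $S=(U,Z)$. In block
$j$, the word $K_j=T(j)[\cH]$ is uniform and independent of $U^N(j)$, whose law is
within $\eta$ of $P$. Since $0\le\Delta\le1$, we get $\E\Delta(U^N(j),K_j)\le3\eta$.

Fix the common and secret messages, and let the private message be uniform. Put
$\Gamma=(D_0,U^N(1),\dots,U^N(t))$. This RV determines $F_0$, and its law depends
only on the common message. Conditioned on both masks and everything in the $t$
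blocks, $p'$ is still uniform, so the law of the old code's output is within
$\epsilon$ of $\pi_{(F_0,c')}$. Conditioned on $(\Gamma,D)$, the block outputs are
independent with laws $Q_{U^N(j),K_j}$. Therefore the law of the whole observation
is within $\epsilon+3t\eta$ of
\[
\E_\Gamma\Bigl[\,\prod_{j=1}^tP_{Z^N|U^N=U^N(j)}\times\pi_{(F_0,c')}\Bigr],
\]
which depends only on the common message.
\end{proof}

\begin{theorem}\label{thm:bcc}
For a memoryless broadcast channel with finite alphabets, every nonnegative triple
satisfying \eqref{eq:region} is achieved with $O(n\log n)$ operations and no shared
randomness. The maximal error probability vanishes, and $I(M_s;Z^n)\to0$ whenever
the messages are independent and the private message is uniform.
\end{theorem}

\begin{proof}
It suffices to attain $(R_0^*,R_1^*,R_s^*)$, where $R_s^*\ge0$. Indeed,
Definition~\ref{def:bcc} is preserved if we relabel common or secret bits as
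private, or replace private bits by coin tosses. These operations give all of
\eqref{eq:region}.

Suppose first that $R_0^*>0$ and $R_s^*>0$, and take $t=N$. Since $R_0^*>0$, each
receiver can distinguish some pair of inputs. Send each of $\ell_0$ common bits by
two repetition codes of length $N$, one for each receiver. Since $R_s^*>0$, some
value $u$ of positive probability satisfies $I(V;Y|U=u)>I(V;Z|U=u)$. Send $\ell$
secret bits by Lemma~\ref{lem:bit}, applied to the law conditioned on $U=u$. This is
an $(\ell_0,0,\ell,O(N^4),O(N^2\delta))$-code. By \eqref{eq:gain3}, $th_0\ge\ell_0$
and $th\ge\ell$ for large $N$, so we can apply Lemma~\ref{lem:ext3} $N^3$ times. The
rates tend to $(R_0^*,R_1^*,R_s^*)$, we have $\epsilon=O(n\delta)$, and the
complexity is as before. For every secret message, the law of $Z^n$ is within
$\epsilon$ of the average of $\pi_c$ over the common message. Thus \eqref{eq:leak}
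applies to $M_s$.

The boundary cases need the following changes, which can be combined.

If $R_0^*=0$, there is no common message. In each extension, omit $D_0$ and $F_0$,
draw one sequence $U^N$ from $P$, use it in all $t$ blocks, and append it to $F$.
This increases $\ell$ by $rN$, which does not affect the limiting rates. The proof
of Lemma~\ref{lem:ext3} applies with $\Gamma=U^N$, because it does not use
independence of the sequences $U^N(j)$.

If $R_s^*=0$, there is no secret message, and $R_1^*=I(V;Y|U)$. When this rate is
positive, replace $Z$ by a constant in the definition of $\cH$ and in
Lemma~\ref{lem:bit}. Then $h_1=0$, and the bits that were called secret are
delivered reliably at rate $I(V;Y|U)$. Use them for the private message. When the
rate is zero, draw $V^N$ through $P_{V|U}$ and omit $D$, $F$, and the decoding of
$T$.
\end{proof}

\section{Conclusion}

A polar block hides about $NH(V|Z)$ bits, and it can be decoded with the help of
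about $NH(V|Y)$ bits. If the latter are sent by a code that is secure for every
message, each block gains the difference, however the two index sets overlap. This
observation gives both results of \cite{gb} without a shared seed.

We have not minimized the total length of the seedless codes. Unlike \cite{cb}, we
have also not minimized the local randomness used by the encoder.

\end{document}
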